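# Sharp Adaptive Density Estimation in Wicksell's Problem With Unknown Slice Thickness and Radii Bounded Away From Zero

Claude

*Autonomous unpublished manuscript*

A density of sphere radii is to be estimated from $n$ independent profile radii, observed in a slice of thickness $2\mu$. We assume that the sphere radii lie in a known compact interval not containing 0, but not that $\mu$ is known. For Sobolev balls of every order $\beta>1/2$, we find the exact asymptotic minimax mean integrated squared error, uniformly over $0\le\mu\le\infty$. It is attained by an implicit-inversion estimator that is itself a density and uses no knowledge of the thickness or of the smoothness. The thin- and thick-slice problems are joined by a transition at $\mu\asymp n^{-1/(4\beta+4)}$. Under the same support assumption, we extend Feuerverger and Hall's theorem on implicit inversion over a finite class to unknown and vanishing thickness, with a richness condition that cannot be weakened in general. If radii may be arbitrarily small and $\beta>3/2$, then ignorance of the thickness forces a polynomially slower rate.

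KEY WORDS: Blockwise shrinkage; Cross-validation; Inverse problem; Minimax risk; Oracle inequality; Pinsker constant; Stereology; Thick slice; Thin slice.

## 1. INTRODUCTION

This article concerns the accuracy with which a density $f$ of sphere radii can be recovered from a slice through the medium containing the spheres. If the slice has thickness $2\mu$ and the mean radius is $m$, then the profile radii have density $g$, where

$$(\mu+m)g(y)=\mu f(y)+y\int_y^\infty (x^2-y^2)^{-1/2}f(x)\,dx \tag{1}$$

(Bach 1967; Goldsmith 1967). The case $\mu=0$ is Wicksell's (1925) problem, and the limit $\mu=\infty$ is direct observation.

Feuerverger and Hall (2000), hereafter FH, studied the case where $\mu$ is fixed, positive, and known. For twice continuously differentiable $f$ with compact support away from 0, they showed that kernel estimators have mean integrated squared error (MISE) of order $n^{-4/5}$, and that cross-validation finds the best bandwidth. They also introduced implicit inversion, in which an estimate of squared error is minimized over a class of densities. Their Theorem 3 states that this method performs asymptotically as well as the best of $N_n$ candidates. It requires that all candidates be uniformly within $O(n^{-\delta})$ of $f$, and that $\log N_n=o(n\psi_n/\log n)$, where $\psi_n$ is the squared error of the best candidate.

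We strengthen this theory in two ways, for radii in a known compact subinterval of $(0,\infty)$. First, we extend the theorem on implicit inversion to a thickness that is unknown and may vary arbitrarily with $n$. The candidates need not be close to $f$, the logarithmic factor disappears, and the resulting richness condition is shown to be sharp.

Second, and this is our main result, we compare implicit inversion with all possible estimators. We find the minimax MISE over Sobolev balls of order $\beta>1/2$, including its constant, uniformly in $\mu\in[0,\infty]$. The lower bound holds when the thickness and smoothness are known, and it is attained by an estimator that knows neither. The reason is that profiles smaller than the smallest sphere determine the thickness through a simple moment identity.

Most earlier optimality theory concerns $\mu=0$. Hall and Smith (1988) obtained minimax rates for the density. Antoniadis, Fan, and Gijbels (2001) and Kerkyacharian, Petrushev, Picard, and Willer (2007) developed wavelet-type estimators. Sharp results for the distribution function were given by Groeneboom and Jongbloed (1995), Golubev and Levit (1998), Golubev and Enikeeva (2001), and Gili, Jongbloed, and van der Vaart (2023). For a general known operator, Klemelä and Mammen (2010) bounded the risk of minimizers of the criterion used by FH, and gave lower bounds on rates. Butucea and Matias (2005) showed that an unknown parameter in the operator can slow the rate in deconvolution. We know of no earlier minimax theory for (1) that is uniform in $\mu$ or that treats $\mu$ as unknown.

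Our exact constant is of the type discovered by Pinsker (1980). Sharp adaptation for directly observed densities goes back to Efromovich (1985) and Golubev (1992); see also Dalelane (2005) and Rigollet (2006). The penalized block rule that we use, and its comparison with monotone weights, are due to Cavalier and Tsybakov (2001, 2002), who treated Gaussian sequence models with a known operator.

Section 2 constructs the estimators, and Section 3 states their properties. The proofs are in the Appendix. Our results are asymptotic, and we do not study finite-sample performance.

## 2. METHODOLOGY

### 2.1 Inversion for Arbitrary Thickness

Let $Y_1,\dots,Y_n$ be independent with density $g$, and write $P_nu=n^{-1}\sum_i u(Y_i)$. Unless stated otherwise, $f$ vanishes outside a known interval $I=[x_1,x_2]$, where $0<x_1<x_2<\infty$. Fix $x_0\in(0,x_1)$. The norms $\|\cdot\|_r$ are those of $L^r[0,x_2]$, and $\|\cdot\|=\|\cdot\|_2$.

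Put $\alpha=(a,b)=(\mu,1)/(\mu+m)$, with $\alpha=(1,0)$ if $\mu=\infty$. Since $a+bm=1$, this point lies in the compact set

$$\mathcal P=\{(a,b)\in[0,\infty)^2:\ \min(1,x_2^{-1})\le a+b\le\max(1,x_1^{-1})\}.$$

Equation (1) reads $g=T_\alpha f\equiv af+bAf$, where $A$ and its adjoint $B$ are

$$Af(y)=\int_y^\infty\frac{y f(x)\,dx}{(x^2-y^2)^{1/2}},\qquad Bu(x)=\int_0^x\frac{y\,u(y)\,dy}{(x^2-y^2)^{1/2}}.$$

For nonzero $\alpha\in[0,\infty)^2$ and Lipschitz $u$ with $u(0)=0$, define

$$K_\alpha(t)=\frac2\pi\int_0^\infty\frac{\exp(-\pi b^2v^2t/4)}{1+a^2v^2}\,dv,\qquad L_\alpha u(y)=\int_0^yK_\alpha(y^2-x^2)u'(x)\,dx. \tag{2}$$

Let $\kappa_\alpha=-K_\alpha'$. If $a>0$, integration by parts extends $L_\alpha$ to all bounded $u$:

$$L_\alpha u(y)=a^{-1}u(y)-\int_0^y2x\,\kappa_\alpha(y^2-x^2)u(x)\,dx. \tag{3}$$

These are the classical inversion formulas, in a form that covers every thickness. To verify them, use the variable $s=x^2$. Then $B$ is convolution with $\frac12t^{-1/2}$, whose Laplace transform is $\{\pi/(4z)\}^{1/2}$. Integrating (2) first in $t$ shows that $z$ times the Laplace transform of $K_\alpha$ equals

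$$\ell_\alpha(z)=[a+b\{\pi/(4z)\}^{1/2}]^{-1}.$$

Thus $L_\alpha$ is the inverse of $a+bB$, and at the true $\alpha$,

$$E\,L_\alpha u(Y)=\int uf. \tag{4}$$

The same calculation gives $B^2u(x)=(\pi/2)\int_0^xyu(y)\,dy$.

### 2.2 Estimating the Thickness

Put $s_0=(x_0^2+x_1^2)/2$, and let $\eta(y)=\operatorname{sgn}(y^2-s_0)$ on $[x_0,x_1]$ and $\eta=0$ elsewhere. Then

$$B\eta(x)=2(x^2-s_0)_+^{1/2}-(x^2-x_0^2)_+^{1/2}-(x^2-x_1^2)_+^{1/2}.$$

On $I$, this function is positive by strict concavity, while $\eta$ and $B^2\eta$ vanish almost everywhere. Writing $D=\int fB\eta$, we obtain

$$E\,B\eta(Y)=aD,\qquad E\,\eta(Y)=bD. \tag{5}$$

Hence $\mu=E\,B\eta(Y)/E\,\eta(Y)$, whatever the density $f$ on $I$.

Let $\hat p$ be the ratio $P_nB\eta/P_n(B\eta+\eta)$, truncated to $[0,1]$ and taken as 0 if undefined. It estimates $p=a/(a+b)$. Fix a smooth function $\chi$ equal to 0 on $[0,x_0]$ and to 1 on $[x_1,\infty)$. By (4) and homogeneity, $E\,L_{(p,1-p)}\chi(Y)=a+b$. We therefore put

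$$\tilde\alpha=(\hat p,1-\hat p)\,P_nL_{(\hat p,1-\hat p)}\chi .$$

Following Le Cam's (1960) discretization device, we take $\hat\alpha$ to be a point nearest to $\tilde\alpha$ in a fixed maximal $n^{-1/2}$-separated subset of $\mathcal P$. We call this subset the grid.

### 2.3 Implicit Inversion Over a Finite Class

Given a finite class $\bar{\mathcal F}_n$ of bounded densities, let $\hat f_{\rm fin}$ minimize

$$\int\bar f^2-2P_nL_{\hat\alpha}\bar f \tag{6}$$

over $\bar f\in\bar{\mathcal F}_n$. If (6) is undefined, choose any element. This is the estimator of FH, with $\hat\alpha$ in place of a value computed from a known thickness.

### 2.4 Implicit Inversion With Empirical Smoothing

Let $\varepsilon=1/\log n$, with $n$ so large that $\varepsilon<x_1-x_0$. Let $J=[x_1-\varepsilon,x_2+\varepsilon]$, and write $l$ for its length. Choose a smooth $w$ with $0\le w\le1$, equal to 1 on $I$ and to 0 off $J$, such that $|w^{(j)}|\le C_j\varepsilon^{-j}$ for each $j$. For integers $k$, put

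$$\xi_k=2\pi k/l,\quad e_k(x)=l^{-1/2}e^{\mathrm i\xi_kx},\quad Z_{ik}=L_{\hat\alpha}(we_{-k})(Y_i),\quad\hat\theta_k=n^{-1}\sum_iZ_{ik}.$$

By (4), $\hat\theta_k$ estimates the Fourier coefficient $\theta_k=\int fe_{-k}$.

Let $k_0=\lceil\exp\{(\log n)^{1/2}\}\rceil$ and $k_{j+1}=\lceil(1+\varepsilon)k_j\rceil$. For each $j$ with $k_j\le n^{1/2}$, form the block $G_j=\{k:k_j\le|k|<k_{j+1}\}$. For $k$ in a block $G$, define

$$\hat\lambda_k=\left\{1-\frac{(1+\varepsilon)\hat v_G}{\sum_{k'\in G}|\hat\theta_{k'}|^2}\right\}_+,\qquad\hat v_G=n^{-2}\sum_i\sum_{k'\in G}|Z_{ik'}|^2, \tag{7}$$

with $\hat\lambda_k=0$ if the denominator vanishes. Put $\hat\lambda_k=1$ for $|k|<k_0$, and $\hat\lambda_k=0$ beyond the last block. Apart from the penalty $\varepsilon$ and a factor $n/(n-1)$, these are the block weights chosen by the analog of FH's leave-one-out criterion.

Write $\hat S\bar f=w\sum_k\hat\lambda_k(\int\bar fe_k)e_{-k}$. Our estimator $\hat f$ minimizes

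$$\int\bar f^2-2P_nL_{\hat\alpha}\hat S\bar f$$

over all square-integrable densities $\bar f$ on $I$. The second term equals $-2\int\bar f\tilde f$, where $\tilde f=\sum_k\hat\lambda_k\hat\theta_ke_k$ is real. Thus $\hat f$ is the projection of $\tilde f$ in $L^2(J)$ onto these densities. Explicitly, $\hat f=(\tilde f-c)_+$ on $I$, with the real number $c$ chosen to give total mass 1 (compare Gajek 1986).

## 3. THEORETICAL PROPERTIES

From now on, $c$ and $C$ denote positive constants that never depend on $n$ or $\mu$. They may depend on $x_0,x_1,x_2$, the cutoff functions, and the bounds assumed on $f$.

### 3.1 Estimation of the Operator

Our first result needs no smoothness.

**Theorem 1.** For every density $f$ on $I$, every $\mu\in[0,\infty]$, and all $n\ge1$ and $t>0$,

$$P(|\hat\alpha-\alpha|>tn^{-1/2})\le Ce^{-ct^2}.$$

In particular, every finite thickness can be estimated root-$n$ consistently.

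### 3.2 Implicit Inversion Over a Finite Class

Let $\mu\in[0,\infty]$ and $f$ depend arbitrarily on $n$, with $f$ supported on $I$ and uniformly bounded. Let $\bar{\mathcal F}_n$ consist of $N_n\ge2$ bounded densities on $I$, and put

$$\phi_n=\max_{\bar f\in\bar{\mathcal F}_n}\|\bar f-f\|_\infty,\qquad\psi_n=\min_{\bar f\in\bar{\mathcal F}_n}\|\bar f-f\|^2 .$$

Say that the class has *resolution* $\omega_n\in[1,\infty)$ if its elements are Lipschitz on $[0,x_2]$ and each difference $u$ of two elements satisfies $\|u'\|_r\le\omega_n\|u\|_r$ for $r=2,\infty$. Every class, including a class of histograms, is deemed to have resolution $\infty$. Define

$$\Lambda(\omega)=\min(1+\mu^{-1},\omega^{1/2}),\qquad\Lambda_n=\Lambda(\omega_n),\qquad\delta_n^2=n^{-1}\Lambda_n(\Lambda_n+\phi_n)\log N_n .$$

**Theorem 2.** (a) In this setting, if $\Lambda_n=o(n^{1/2})$, then $\|\hat f_{\rm fin}-f\|\le\psi_n^{1/2}+O_p(\delta_n)$. If also $\delta_n^2=o(\psi_n)$, then

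$$\|\hat f_{\rm fin}-f\|^2/\psi_n\to1\quad\text{in probability.} \tag{8}$$

(b) Suppose that $f$ is fixed, that $\mu\in(0,\infty)$ is fixed and known, and that $\hat\alpha$ is replaced by $(\mu,1)/(\mu+\hat m)$ with $\hat m$ root-$n$ consistent. Then (a) holds with $\Lambda_n=1$, even if $x_1=0$.

(c) Let $\gamma>0$, a sequence of thicknesses, and a sequence $\omega_n\to\infty$ with $\omega_n=o(n^{1/2})$ be given. There exist $c_\gamma>0$, classes $\bar{\mathcal F}_n$ of resolution $\omega_n$, and finite sets $\mathcal F_n$ of uniformly bounded densities on $I$ with the following properties for large $n$. For all $f\in\mathcal F_n$, we have $\phi_n\le1$ and $\delta_n^2\le\gamma\psi_n$. Yet every $\bar{\mathcal F}_n$-valued estimator $\check f$, even one that uses $\mu$, satisfies

$$\max_{f\in\mathcal F_n}P\{\|\check f-f\|^2\ge(1+c_\gamma)\psi_n\}\ge1/8 .$$

Part (b) contains Theorem 3 of FH, because for uniformly bounded candidates it requires only $\log N_n=o(n\psi_n)$. That part is close to Theorem 1 of Klemelä and Mammen (2010), and we include it to make the comparison complete. The new content is in (a) and (c). For uniformly bounded candidates, the appropriate condition is $\Lambda_n^2\log N_n=o(n\psi_n)$, whether or not the thickness is known.

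### 3.3 Exact Minimax Risk

Write $f^{\rm ft}(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$ and

$$|f|_\beta^2=(2\pi)^{-1}\int|\xi|^{2\beta}|f^{\rm ft}(\xi)|^2d\xi .$$

For integer $\beta$, this is $\int(f^{(\beta)})^2$. Let $\mathcal S$ be the set of continuous densities on the line that vanish off $I$ and satisfy $|f|_\beta^2\le Q$. We use the following conditions:

(C) The interval $I$ is known, with $x_1>0$. The numbers $\beta>1/2$ and $Q$ are fixed, and some $f\in\mathcal S$ has $|f|_\beta^2<Q$.

The difficulty of the problem at radius $x$ and frequency $\xi$ is measured by

$$\sigma_f^2(x,\xi)=\frac{(\mu+m)^2g(x)}{\mu^2+\mu(\pi x/|\xi|)^{1/2}+\pi x/(2|\xi|)},\qquad V_f(\xi)=\int_I\sigma_f^2(x,\xi)\,dx, \tag{9}$$

with limiting values when $\mu=\infty$ or $\xi=0$.

Let $\mathcal L_n$ be the set of symmetric sequences $\lambda_k\in[0,1]$ that are nonincreasing in $|k|$ and vanish for $|k|>n^{1/2}$. To first order, the MISE of the linear estimator with these weights and the true $\alpha$ is

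$$M_n(\lambda,f)=\sum_k\{(1-\lambda_k)^2|\theta_k|^2+(nl)^{-1}\lambda_k^2V_f(\xi_k)\}.$$

The next result shows that $\hat f$ adapts to the entire shape of the filter, as well as to its bandwidth.

**Theorem 3.** Assume (C). For all large $n$, all $\mu\in[0,\infty]$, and all $f\in\mathcal S$,

$$E\|\hat f-f\|^2\le\{1+C(\log n)^{-1/2}\}\inf_{\lambda\in\mathcal L_n}M_n(\lambda,f)+n^{-1}\exp\{C(\log n)^{1/2}\}.$$

For $q\ge0$, define

$$R_n(f,q)=\inf_{W>0}\left[qW^{-2\beta}+\frac1{\pi n}\int_0^WV_f(\xi)\{1-(\xi/W)^\beta\}^2d\xi\right], \tag{10}$$

and put

$$R_n^*(\mu)=\sup_{f\in\mathcal S}R_n(f,Q-|f|_\beta^2).$$

We can now state our main result.

**Theorem 4.** Assume (C). As $n\to\infty$, uniformly in $\mu\in[0,\infty]$,

$$\sup_{f\in\mathcal S}E\|\hat f-f\|^2\ \sim\ \inf_{\check f}\sup_{f\in\mathcal S}E\|\check f-f\|^2\ \sim\ R_n^*(\mu).$$

The infimum is over all estimators, including those that use $\mu$, $\beta$, and $Q$. Moreover, uniformly in $\mu$,

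$$R_n^*(\mu)\asymp\rho_n\equiv\min\left[\left\{\frac{(1+\mu^{-1})^2}{n}\right\}^{2\beta/(2\beta+1)},\ n^{-\beta/(\beta+1)}\right]. \tag{11}$$

The two terms in (11) balance when $\mu\asymp n^{-1/(4\beta+4)}$. On either side of this transition, one term dominates the denominator in (9), and (10) can be evaluated. The result is

$$R_n^*(\mu)\sim\sup_{f\in\mathcal S}\ \frac1d\{(2\beta+d)(Q-|f|_\beta^2)\}^{d/(2\beta+d)}\left\{\frac{\beta\,v_d(f)}{\pi(\beta+d)n}\right\}^{2\beta/(2\beta+d)}, \tag{12}$$

where

- $d=1$ and $v_1(f)=(1+m/\mu)^2\int_Ig$, if $\mu n^{1/(4\beta+4)}\to\infty$;
- $d=2$ and $v_2(f)=(2m^2/\pi)\int_Ix^{-1}g(x)\,dx$, if $\mu n^{1/(4\beta+4)}\to0$.

Within the transition, all three terms of the denominator contribute to the constant.

For $\beta=2$ the critical thickness is of order $n^{-1/12}$, so the transition can matter even for quite thick slices. In the simulations of FH, $\mu=7.5$, the mean radius is 24, and the bandwidth is 3. At $x=24$ and $\xi=1/3$, the denominator in (9) is about five times its thick-slice limit $\mu^2$.

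### 3.4 Radii Near Zero

Adaptation to the thickness at no cost depends on the assumption $x_1>0$.

**Theorem 5.** Define $\mathcal S$ with $I=[0,x_2]$ and $\beta>3/2$, and suppose that some $f\in\mathcal S$ has $|f|_\beta^2<Q$. For any $0<\mu_1<\mu_2<\infty$,

$$\liminf_{n\to\infty}\ n^{(2\beta-3)/(2\beta-1)}\inf_{\check f}\sup_{\mu_1\le\mu\le\mu_2}\ \sup_{f\in\mathcal S}E\|\check f-f\|^2>0 .$$

This exponent is smaller than both $2\beta/(2\beta+1)$ and $\beta/(\beta+1)$. We do not claim a matching upper bound.

## APPENDIX: PROOFS

### Preliminary Lemmas

For $\alpha\in\mathcal P$ and $\omega\ge1$, put

$$\Lambda_\alpha(\omega)=(a+b\omega^{-1/2})^{-1},\qquad\tau_\alpha(x,\xi)=a+b(\pi x/2)^{1/2}(\mathrm i\xi)^{-1/2},$$

using the principal branch. Then $c\le\Lambda_\alpha(\omega)\le C\omega^{1/2}$, and $|\tau_\alpha(x,\pm\omega)|\asymp1/\Lambda_\alpha(\omega)$ for $x\in[x_0,x_2]$. At the true $\alpha$, we have $\Lambda_\alpha\asymp\Lambda$ and $\sigma_f^2=g/|\tau_\alpha|^2$.

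By (2), $K=K_\alpha$ and $\kappa=\kappa_\alpha$ are nonnegative and nonincreasing, and

$$K(t)\le\frac2{a+bt^{1/2}},\quad\int_0^tK\le\frac{4t}{a+bt^{1/2}},\quad t\kappa(t)\le K(t/2),\quad\kappa(t)\le\frac b{2a^2t^{1/2}}. \tag{A.1}$$

For the first bound, drop either the exponential or the denominator in (2). The second follows by integration. The last two use $xe^{-x}\le e^{-x/2}$ and $v^2/(1+a^2v^2)\le a^{-2}$.

The kernels of $A$ and $B$ are at most $C|x-y|^{-1/2}$. By Young's inequality, both operators are bounded on $L^2[0,x_2]$ and $L^\infty[0,x_2]$. In particular, $\|g\|_\infty\le C\|f\|_\infty$.

For Lipschitz $u$ vanishing on $[0,x_0]$, write $U(s)=u(s^{1/2})$, with $U=0$ for $s<0$. Integration by parts gives

$$L_\alpha u(s^{1/2})=\int_0^\infty K(t)U'(s-t)\,dt=K(\infty)U(s)+\int_0^\infty\{U(s)-U(s-t)\}\kappa(t)\,dt. \tag{A.2}$$

Both $u$ and $L_\alpha u$ vanish on $[0,x_0]$, so the change of variable alters their norms only by bounded factors.

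**Lemma A.1.** Let $\alpha\in\mathcal P$, and let $u$ be Lipschitz and vanish on $[0,x_0]$. For $r=2,\infty$ and $\omega\ge1$,

$$\|L_\alpha u\|_r\le C\Lambda_\alpha(\omega)(\|u\|_r+\omega^{-1}\|u'\|_r).$$

If $a>0$, then $\|L_\alpha u\|_r\le Ca^{-1}\|u\|_r$ for all bounded $u$ vanishing on $[0,x_0]$.

*Proof.* With $h=1/\omega$, the first integral in (A.2) equals

$$\int_0^hK(t)U'(s-t)\,dt+K(h)U(s-h)-\int_h^\infty\kappa(t)U(s-t)\,dt .$$

Apply Minkowski's inequality, (A.1), and $\int_h^\infty\kappa\le K(h)$. The last assertion follows in the same way from (3), since $\int\kappa\le1/a$. ∎

**Lemma A.2.** (a) Let $u$ be continuously differentiable and vanish on $[0,x_0]$, and put $H=\|u\|_\infty+\|u'\|_\infty$. For $\alpha\in\mathcal P$, $|\xi|\ge C$, and $y\in[x_0,x_2]$,

$$|L_\alpha(ue^{\mathrm i\xi\cdot})(y)-e^{\mathrm i\xi y}u(y)/\tau_\alpha(y,\xi)|\le CH\Lambda_\alpha(|\xi|)|\xi|^{-1/3}.$$

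(b) For fixed smooth $u$ supported on $I$, uniformly in $\alpha\in\mathcal P$, $|\xi|\ge1$, and $0<y\le x_2$,

$$T_\alpha(ue^{\mathrm i\xi\cdot})(y)=e^{\mathrm i\xi y}u(y)\tau_\alpha(y,-\xi)+O(by/|\xi|).$$

*Proof.* (a) Put $s=y^2$ and $z=\mathrm i\xi/(2y)$, and let $U$ correspond to $ue^{\mathrm i\xi\cdot}$. The identity

$$\ell_\alpha(z)=K(\infty)+\int_0^\infty(1-e^{-zt})\kappa(t)\,dt$$

extends by continuity to this imaginary $z$, where $\ell_\alpha(z)=1/\tau_\alpha(y,\xi)$. By (A.2), the difference to be bounded is therefore

$$\int_0^\infty\{U(s)e^{-zt}-U(s-t)\}\kappa(t)\,dt .$$

Take $h=|\xi|^{-2/3}\le x_0^2/2$. For $t\le h$, Taylor expansion bounds the term in braces by $CHt(1+|\xi|h)$. Since $\int_0^ht\kappa(t)\,dt\le\int_0^hK$, this range contributes at most $CHh(1+|\xi|h)\Lambda_\alpha(1/h)$.

The integral of the term in braces over any interval is $O(H/|\xi|)$, by integration by parts in the radius variable. Because $\kappa$ decreases to 0, the range $t>h$ contributes at most

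$$CH\kappa(h)/|\xi|\le CH\Lambda_\alpha(1/h)/(h|\xi|).$$

Finally, $\Lambda_\alpha(1/h)\le\Lambda_\alpha(|\xi|)$.

(b) For $y\ge x_0$,

$$A(ue^{\mathrm i\xi\cdot})(y)=ye^{\mathrm i\xi y}\int_0^\infty t^{-1/2}H_y(t)e^{\mathrm i\xi t}dt,\qquad H_y(t)=\frac{u(y+t)}{(2y+t)^{1/2}}.$$

The function $t^{-1/2}\{H_y(t)-H_y(0)e^{-t}\}$ vanishes at 0 and $\infty$, and its derivative has uniformly bounded $L^1$ norm. It therefore contributes $O(1/|\xi|)$ to the integral. The remaining part is

$$H_y(0)\pi^{1/2}(1-\mathrm i\xi)^{-1/2}=H_y(0)\pi^{1/2}(-\mathrm i\xi)^{-1/2}+O(1/|\xi|).$$

For $y<x_0$, the kernel of $A$ is smooth on $I$, and one integration by parts suffices. ∎

Under (C), $\mathcal S$ is bounded in the Sobolev space $H^\beta$, because $|f^{\rm ft}|\le1$. By Sobolev embedding and Fatou's lemma, it is compact in the supremum norm, and $|\cdot|_\beta$ is lower semicontinuous on it.

**Lemma A.3.** Let $\alpha$ be the true value, let $\alpha'\in\mathcal P$, and let $u$ vanish on $[0,x_0]$ and lie in the domain of $L_{\alpha'}$. Put $\Delta=EL_{\alpha'}u(Y)-\int uf$. Then

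$$|\Delta|\le C|\alpha'-\alpha|\,\|f\|\,\|L_{\alpha'}u\|.$$

If (C) holds, $f\in\mathcal S$, and $u$ is Lipschitz, then also $|\Delta|\le C|\alpha'-\alpha|\,\|u\|$.

*Proof.* We have

$$\Delta=(a-a')\int fL_{\alpha'}u+(b-b')\int fBL_{\alpha'}u,$$

which gives the first bound. For the second, we show that both integrals are $O(\|u\|)$.

If $a'\ge b'$, then $a'\ge c$, and $\|BL_{\alpha'}u\|\le C\|u\|$ by Lemma A.1. Otherwise $b'\ge c$, and the same bound follows from $b'BL_{\alpha'}u=u-a'L_{\alpha'}u$.

Next, let $F(s)=f(s^{1/2})/(2s^{1/2})$ and $\beta_1=\min(\beta,1)$. Multiplication by a smooth cutoff, followed by this change of variable, is bounded on $L^2$ and $H^1$, and hence on $H^{\beta_1}$. Thus $F-F(\cdot+t)$ has $L^2$ norm at most $C\min(1,t^{\beta_1})$. By (A.2),

$$\int fL_{\alpha'}u=K_{\alpha'}(\infty)\int FU+\int_0^\infty\kappa_{\alpha'}(t)\int U(s)\{F(s)-F(s+t)\}\,ds\,dt .$$

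By (A.1), $\kappa_{\alpha'}(t)\le Ct^{-3/2}$ for $t\le1$, and $K_{\alpha'}(\infty)+\int_1^\infty\kappa_{\alpha'}=K_{\alpha'}(1)\le C$. Since $\beta_1>1/2$, the last display is $O(\|u\|)$. ∎

The lower bounds use one further fact. Fix a continuous density $f_0$ on $I$ that is positive on $(x_1,x_2)$, and a compact interval $I_0\subset(x_1,x_2)$. For $y\le\max I_0$, we have $Af_0(y)\ge yx_2^{-1}\int_{\max I_0}^{x_2}f_0$. Hence, uniformly in $\mu$, the corresponding profile density satisfies

$$g_0\ge c\ \text{ on }I_0,\qquad g_0(y)\ge cby\ \text{ for }0<y\le\max I_0, \tag{A.3}$$

where $c$ depends on $f_0$ and $I_0$.

### Proof of Theorem 1

In (5), $D\ge\min_IB\eta>0$ and $a+b\ge c$. Since $\hat p$ and $p$ both lie in $[0,1]$, it follows that

$$|\hat p-p|\le C(|P_nB\eta-aD|+|P_n\eta-bD|).$$

For any $\alpha_1,\alpha_2\in\mathcal P$,

$$L_{\alpha_1}\chi-L_{\alpha_2}\chi=L_{\alpha_1}\{(a_2-a_1)+(b_2-b_1)B\}L_{\alpha_2}\chi .$$

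In the variable $s$ these operators are convolutions, and both differentiations can be placed on the smooth function $\chi(s^{1/2})$. By (A.1), the kernels $K_\alpha$ have uniformly bounded integrals over $[0,x_2^2]$. Thus $\alpha\mapsto L_\alpha\chi$ is bounded and Lipschitz in the supremum norm, and so

$$|\tilde\alpha-\alpha|\le C|\hat p-p|+C|P_nL_{(p,1-p)}\chi-(a+b)|.$$

Apply Hoeffding's inequality to the three averages, and note that $|\hat\alpha-\alpha|\le2|\tilde\alpha-\alpha|+n^{-1/2}$. ∎

### Proof of Theorem 2

(a) Let $f^*\in\bar{\mathcal F}_n$ attain $\psi_n$, and fix $t\ge2$. There are at most $Ct^2$ grid points $\alpha'$ within $tn^{-1/2}$ of $\alpha$. Since $\Lambda_n=o(n^{1/2})$, they all satisfy $\Lambda_{\alpha'}(\omega_n)\le C\Lambda_n$ for large $n$. For $u=\bar f-f^*$, Lemmas A.1 and A.3 give

$$\operatorname{var}L_{\alpha'}u(Y)\le C\Lambda_n^2\|u\|^2,\qquad\|L_{\alpha'}u\|_\infty\le C\Lambda_n\phi_n,$$

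$$\Big|EL_{\alpha'}u(Y)-\int uf\Big|\le Ctn^{-1/2}\Lambda_n\|u\|.$$

Apply Bernstein's inequality with exponent $t\log N_n$, sum over $u$ and $\alpha'$, and use Theorem 1. Outside an event of probability at most $Ct^22^{-t}+Ce^{-ct^2}$,

$$\Big|P_nL_{\hat\alpha}u-\int uf\Big|\le Ct(\delta_n\|u\|+\delta_n^2)\quad\text{for all such }u. \tag{A.4}$$

Put $X=\|\hat f_{\rm fin}-f\|$, so that $\|\hat f_{\rm fin}-f^*\|\le2X$. Comparing the values of (6) at $\hat f_{\rm fin}$ and $f^*$ gives $X^2\le\psi_n+Ct(\delta_nX+\delta_n^2)$. Hence $X\le\psi_n^{1/2}+Ct\delta_n$. As $t$ is arbitrary and $X^2\ge\psi_n$, this proves (a).

(b) By the last bound in (A.1), the kernel in (3) is $O\{(y-x)^{-1/2}\}$ for fixed $\mu$. Thus $L_\alpha$ is bounded on $L^2[0,x_2]$ and $L^\infty[0,x_2]$, with no restriction on supports. Also $L_{\hat\alpha}=\{1+O_p(n^{-1/2})\}L_\alpha$, the factor being a scalar. Bernstein's inequality again gives (A.4), with $O_p(1)$ in place of $Ct$, and the proof ends as before.

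(c) Take a smooth $f_0$ and an interval $I_0$ as in (A.3). Let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi^2=1$ and $\int\varphi=\int x\varphi=0$. Put $\omega=c_0\omega_n$ and $\varphi_j(x)=\omega^{1/2}\varphi(\omega x-j)$, retaining the $d\asymp\omega$ integers $j$ for which the support lies in $I_0$. With $s=c_1\Lambda_nn^{-1/2}$ and a constant $H>1$, define

$$\mathcal F_n=\Big\{f_0+s\sum_j\pm\varphi_j\Big\},\qquad\bar{\mathcal F}_n=\Big\{f_0+Hs\sum_j\pm\varphi_j\Big\}.$$

Since $s\omega^{1/2}\to0$, all of these functions are eventually densities bounded below by $f_0/2$. They have the same mean as $f_0$, and $\phi_n\to0$. For small $c_0$, the class $\bar{\mathcal F}_n$ has resolution $\omega_n$. Moreover, $\psi_n=d(H-1)^2s^2$ and $N_n=2^d$, so $\delta_n^2\le\gamma\psi_n$ if $H$ is large enough, given $c_1$.

Direct integration near the support of $\varphi_j$, and the property $\int\varphi_j=0$ away from it, give

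$$|A\varphi_j(y)|\le Cy(1+|\omega y-j|)^{-3/2}.$$

Also $A\varphi_j$ vanishes to the right of $I_0$. By (A.3),

$$\int(T_\alpha\varphi_j)^2/g_0\le C(a^2+b/\omega)\le C\Lambda_n^{-2}.$$

Changing one sign therefore moves the profile density by chi-squared divergence at most $Cc_1^2/n$. For small $c_1$, the two sample distributions are within $1/2$ in total variation.

Under uniformly random signs, any estimator thus gets each sign wrong with probability at least $1/4$ (Assouad's argument). For some $f\in\mathcal F_n$, it then gets at least $d/8$ signs wrong with probability at least $1/8$. Each wrong sign adds $4Hs^2$ to the loss, so we may take $c_\gamma=H/\{2(H-1)^2\}$. ∎

### Proof of Theorem 3

Since $f$ is uniformly bounded, $\int_Ig=a+b\int(x^2-x_1^2)^{1/2}f(x)\,dx\ge c$. Consequently,

$$V_f(\xi)\asymp\Lambda(\xi)^2\ \ (\xi\ge1),\qquad V_f(\xi)\le V_f(t\xi)\le tV_f(\xi)\ \ (\xi>0,\ t\ge1), \tag{A.5}$$

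the second statement being immediate from (9).

Call an event negligible if its probability is at most $C\exp\{-c(\log n)^2\}$. We always have $|\hat\theta_k|\le Cn^{1/4}$ for the indices used, by Lemma A.1. Projection onto a convex set containing $f$ cannot increase the error, so $\|\hat f-f\|^2\le Cn$. We may therefore discard polynomially many negligible events.

By Theorem 1, it now suffices to fix a grid point $\alpha'$ with $|\alpha'-\alpha|\le n^{-1/2}\log n$, replace $\hat\alpha$ by $\alpha'$ throughout, and bound the loss outside a negligible event. The vectors $(Z_{ik})_k$ are then independent and identically distributed.

*Step 1: Moments.* Put $\theta_k'=EZ_{1k}$. Apply Lemma A.3 to finite sums $u=w\sum c_ke_{-k}$, for which $\|u\|^2\le\sum|c_k|^2$. By duality,

$$\sum_k|\theta_k'-\theta_k|^2\le Cn^{-1}(\log n)^2. \tag{A.6}$$

For $k$ in any block, $|\tau_{\alpha'}(x,\xi_k)/\tau_\alpha(x,\xi_k)-1|\le Cn^{-1/4}\log n$ on $[x_0,x_2]$. Lemma A.2(a), the boundedness of $g$, and (A.5) therefore give

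$$E|Z_{1k}|^2=l^{-1}V_f(\xi_k)\{1+O(\varepsilon)\}. \tag{A.7}$$

Here we used $\varepsilon^{-1}k_0^{-1/3}=O(\varepsilon)$ and the fact that $J\setminus I$ has length $2\varepsilon$.

*Step 2: Concentration.* Fix a block $G=G_j$, of size $d\ge\varepsilon k_0$, and regard $\mathbb C^G$ as a real Euclidean space. Put

$$Z_i=(Z_{ik})_{k\in G},\qquad\zeta=\hat\theta_G-\theta_G',\qquad H=|\theta_G'|^2,\qquad v=v_G=n^{-1}E|Z_1|^2.$$

Then $v\asymp d\Lambda(k_j)^2/n$. Apply Lemma A.1 with $\omega=k_j$ to $we_{-k}$ and to $w\sum_{k\in G}c_ke_{-k}$. This gives

$$|Z_i|^2\le Cnv,\qquad\sup_{|e|=1}E\langle e,Z_1\rangle^2\le Cnv/d. \tag{A.8}$$

In particular, $E|\zeta|^2=v-H/n=v\{1+O(1/d)\}$.

We use Talagrand's inequality in the following form (Bousquet 2002; Klein and Rio 2005). Let $X_i$ be iid centered vectors with $|X_i|\le M$. Put $S=|\sum X_i|$ and $\sigma^2=\sup_{|e|=1}\sum E\langle e,X_i\rangle^2$. Then, for $t>0$,

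$$P\big[|S-ES|>C\{t(\sigma^2+M\,ES)\}^{1/2}+CMt\big]\le2e^{-t}.$$

For $S=|\zeta|$, we have $M\le C(v/n)^{1/2}$ and $\sigma^2+M\,ES\le Cv(d^{-1}+n^{-1/2})$. Integrating the tail bound shows that $\operatorname{var}S$ has at most this order, so $ES=v^{1/2}\{1+O(d^{-1}+n^{-1/2})\}$.

Now take $t=(\log n)^2$. Using (A.8), apply also Hoeffding's inequality to $\hat v_G$ and Bernstein's inequality to $\langle\theta_G',\zeta\rangle$. Since $d$ eventually exceeds every power of $\log n$, outside a negligible event we have, in every block,

$$\big||\zeta|^2-v\big|\le\varepsilon v/4,\qquad|\hat v_G-v|\le\varepsilon v/4,\qquad|\langle\theta_G',\zeta\rangle|\le\varepsilon^2(Hv)^{1/2}. \tag{A.9}$$

For $|k|<k_0$, Lemma A.1 gives $|Z_{ik}|\le Ck_0^{1/2}$. By Hoeffding's inequality we may also assume that

$$\sum_{|k|<k_0}|\hat\theta_k-\theta_k'|^2\le Cn^{-1}k_0^2(\log n)^2. \tag{A.10}$$

*Step 3: Loss in one block.* Let $\hat\lambda$ be the weight (7) on $G$, and put $\lambda_*=H/(H+v)$. We claim that (A.9) implies

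$$|\hat\lambda\hat\theta_G-\theta_G'|^2\le(1+C\varepsilon^{1/2})\lambda_*v=(1+C\varepsilon^{1/2})\min_t\{(1-t)^2H+t^2v\}. \tag{A.11}$$

Indeed, $|\hat\theta_G|^2=(H+v)\{1+O(\varepsilon)\}$, and so $|\hat\lambda-\lambda_*|\le C\varepsilon(1-\lambda_*)$. If $\hat\lambda=0$, then $\lambda_*\le C\varepsilon$ and the loss is $H=\lambda_*v/(1-\lambda_*)$, as required.

If $\hat\lambda>0$, then (7) and (A.9) give $H+2\varepsilon^2(Hv)^{1/2}\ge\varepsilon v/4$, so that $\lambda_*\ge c\varepsilon$. Hence

$$|(\hat\lambda-\lambda_*)\hat\theta_G|^2\le C\varepsilon^2v\le C\varepsilon\lambda_*v.$$

Expanding the square and using (A.9) gives $|\lambda_*\hat\theta_G-\theta_G'|^2\le(1+C\varepsilon)\lambda_*v$. The triangle inequality now proves (A.11).

*Step 4: Monotone weights.* Given $\lambda\in\mathcal L_n$, take $t=\lambda_{k_j}$ in (A.11) for $G_j$. This value is at least $\lambda_k$ on $G_j$, so the bias term is at most $\sum_{k\in G_j}(1-\lambda_k)^2|\theta_k'|^2$.

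For $j\ge1$, it is at most $\lambda_k$ on $G_{j-1}$, and $v_{G_j}\le(1+C\varepsilon)v_{G_{j-1}}$ by (A.5) and (A.7). Also $v_{G_0}\le Ck_0^2/n$. Therefore

$$\sum_j\lambda_{k_j}^2v_{G_j}\le(1+C\varepsilon)(nl)^{-1}\sum_k\lambda_k^2V_f(\xi_k)+Ck_0^2/n .$$

Beyond the last block, $\hat\lambda_k=\lambda_k=0$. Adding (A.10), we obtain

$$\sum_k|\hat\lambda_k\hat\theta_k-\theta_k'|^2\le(1+C\varepsilon^{1/2})\sum_k\Big\{(1-\lambda_k)^2|\theta_k'|^2+\frac{\lambda_k^2V_f(\xi_k)}{nl}\Big\}+\frac{Ck_0^2(\log n)^2}{n}.$$

Replace $\theta'$ by $\theta$ on both sides, using (A.6) and $(x+y)^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})y^2$. Parseval's identity and the projection property complete the proof. ∎

### Proof of Theorem 4

*Step 1: Properties of $R_n$.* Put $W_n=\rho_n^{-1/(2\beta)}$. Then

$$W_n^{2\beta+1}\Lambda(W_n)^2=n,\qquad n^{1/(2\beta+2)}\le W_n\le n^{1/(2\beta+1)}.$$

By (A.5), the function $v(t)=V_f(W_nt)/\Lambda(W_n)^2$ lies between $c\min(1,t)$ and $C\max(1,t)$. Moreover,

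$$R_n(f,q)=\rho_n\inf_{s>0}\Big[qs^{-2\beta}+\pi^{-1}\int_0^sv(t)\{1-(t/s)^\beta\}^2dt\Big]. \tag{A.12}$$

For fixed $q>0$, it follows that $R_n(f,q)\asymp\rho_n$, and that (10) has a minimizer $W\asymp W_n$. Taking $s=q^{1/(2\beta+1)}$ shows that $R_n(f,q)\le Cq^{1/(2\beta+1)}\rho_n$ for $q\le Q+1$. This proves (11).

In the two regimes of (12), $\mu W_n^{1/2}$ tends to $\infty$ and to 0, respectively. Then $V_f(W_nt)\sim v_d(f)(W_nt)^{d-1}$, uniformly in $f$ and locally uniformly in $t>0$. Substituting in (A.12), using the preceding bounds for small $t$ and small $q$, and minimizing gives (12).

The function $R_n(f,\cdot)$ is concave and nondecreasing and vanishes at 0, so it is subadditive. Replacing $f$ by $f_1\in\mathcal S$ changes $m$ and $g$ by $O(\|f-f_1\|_\infty)$. Since $\int_Ig\ge c$ and the denominator in (9) varies by a bounded factor over $I$, this multiplies $V_f$ by $1+O(\|f-f_1\|_\infty)$. Thus, for $q,q_1\in[0,Q+1]$,

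$$|R_n(f,q)-R_n(f_1,q_1)|\le C\rho_n\{\|f-f_1\|_\infty+|q-q_1|^{1/(2\beta+1)}\}. \tag{A.13}$$

Finally, differentiating (10) at a minimizer gives

$$q=\frac1{\pi n}\int_0^WV_f(\xi)\xi^\beta(W^\beta-\xi^\beta)\,d\xi,\qquad R_n(f,q)=\frac1{\pi n}\int_0^WV_f(\xi)\{1-(\xi/W)^\beta\}\,d\xi. \tag{A.14}$$

To prove uniformity in $\mu$, we work from now on along an arbitrary sequence $\mu_n$, and pass to subsequences as needed.

*Step 2: High-frequency coefficients.* Put $N=\xi_{k_0}$. We show that, uniformly over $\mathcal S$,

$$\sum_{|k|\ge k_0}|\xi_k|^{2\beta}|\theta_k|^2\le\frac1{2\pi}\int_{|\xi|>N/2}|\xi|^{2\beta}|f^{\rm ft}(\xi)|^2d\xi+o(1). \tag{A.15}$$

Let $M(\xi)=|\xi|^\beta1(|\xi|>N/2)$, and define $u$ by $u^{\rm ft}=Mf^{\rm ft}$. Since $f=fw$,

$$|\xi_k|^\beta\theta_k-\int uwe_{-k}=\frac1{2\pi l^{1/2}}\int\{|\xi_k|^\beta-M(\xi)\}f^{\rm ft}(\xi)w^{\rm ft}(\xi_k-\xi)\,d\xi .$$

For $|k|\ge k_0$, the absolute value of the term in braces is at most

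$$CN^{-1}(1+|\xi|)^\beta(1+|\xi-\xi_k|)^{\beta+1}.$$

This follows from $|x^\beta-y^\beta|\le C|x-y|\max(x,y)^{\beta-1}$ when $|\xi|>N/2$, and from $|\xi_k|\le2|\xi-\xi_k|$ otherwise.

With $j=\lceil\beta\rceil+3$, we also have $|w^{\rm ft}(t)|\le C\varepsilon^{-j}(1+|t|)^{-j}$. By the Cauchy–Schwarz inequality, the differences above have $\ell^2$ norm $O(N^{-1}\varepsilon^{-j})=o(1)$. Since $\sum_k|\int uwe_{-k}|^2\le\int_{\mathbb R}|u|^2$, this proves (A.15).

*Step 3: Upper bound.* Take any $f_n\in\mathcal S$. Along a subsequence, $f_n\to f_0\in\mathcal S$ uniformly. Put $q_0=Q-|f_0|_\beta^2$, and fix $q\in(q_0,Q+1]$. By Fatou's lemma applied on $|\xi|\le N/2$, the right side of (A.15) for $f_n$ is eventually less than $q$.

Let $W$ minimize (10) for $(f_n,q)$. Take $\lambda_k=1$ for $|k|<k_0$ and $\lambda_k=(1-|\xi_k/W|^\beta)_+$ otherwise. Because $W=o(n^{1/2})$, we have $\lambda\in\mathcal L_n$ for large $n$.

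The bias part of $M_n(\lambda,f_n)$ is at most $qW^{-2\beta}$. The variance part is a Riemann sum for the second term in (10), whose integrand is a product of two monotone functions. The error is $O\{k_0V_{f_n}(W)/n\}=o(\rho_n)$. Theorem 3 and (A.13) now give

$$E\|\hat f-f_n\|^2\le R_n(f_n,q)+o(\rho_n)\le R_n^*(\mu_n)+C(q-q_0)^{1/(2\beta+1)}\rho_n+o(\rho_n).$$

Letting $q\downarrow q_0$ proves the upper bound.

*Step 4: A prior for the lower bound.* Choose $f_n$ attaining $R_n^*(\mu_n)$ to within $o(\rho_n)$, and pass to a uniformly convergent subsequence. By (C), there is a density in $\mathcal S$ that is positive on $(x_1,x_2)$ and has $|\cdot|_\beta^2<Q$. Mix the limit of $f_n$ with a small amount of this density. By (A.13) and lower semicontinuity, it then suffices to prove

$$\inf_{\check f}\sup_{f\in\mathcal S}E\|\check f-f\|^2\ge R_n(f_0,q)-o(\rho_n) \tag{A.16}$$

for fixed $f_0\in\mathcal S$ positive on $(x_1,x_2)$ and fixed $0<q<Q-|f_0|_\beta^2$.

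Let $W$ minimize (10) for $(f_0,q)$, and fix $\delta\in(0,1)$ with $(1+\delta)^2q<Q-|f_0|_\beta^2$. In the rest of this proof, $O$ and $o$ terms may depend on $\delta$, but $C$ does not.

Choose a compact interval $I_0\subset(x_1,x_2)$ such that $I\setminus I_0$ has length at most $\delta$. Divide it into intervals $I_j'$ of equal length $(1+\delta)h$, so short that $\sigma_{f_0}^2(\cdot,\xi)$ varies by a factor at most $1+\delta$ on each. By (A.3) and the continuity of $f_0$ and $Af_0$, one fixed $h$ serves for all $\xi>0$ and all $\mu$. Let $I_j$ be the concentric interval of length $h$, with center $z_j$. Take smooth functions $0\le w_j\le1$, supported in $I_j'$ and equal to 1 on $I_j$.

Let $\nu$ index a choice of $j$, of a frequency $\xi_\nu\in(2\pi/h)\mathbb Z\cap[\delta W,W)$, and of one of the two functions $t_\nu(x)=(2/h)^{1/2}\cos\xi_\nu x$ and $(2/h)^{1/2}\sin\xi_\nu x$. There are $O(W)$ indices. Put

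$$\varphi_\nu=-\xi_\nu^{-2}(w_jt_\nu)'',\qquad\sigma_\nu^2=\sigma_{f_0}^2(z_j,\xi_\nu),\qquad s_\nu^2=n^{-1}\sigma_\nu^2\{(W/\xi_\nu)^\beta-1\}.$$

Then $\int\varphi_\nu=\int x\varphi_\nu=0$ and $s_\nu^2=O(W^{-2\beta-1})$. Since $\varphi_\nu=t_\nu$ on $I_j$, the restrictions of the $\varphi_\nu$ to $\bigcup I_j$ are orthonormal.

Let $X_\nu/s_\nu$ be iid with a smooth, symmetric, compactly supported density having variance 1 and Fisher information at most $1+\delta$. A smoothly truncated and rescaled normal density will do. Define

$$f_X=f_0+\sum_\nu X_\nu\varphi_\nu .$$

For every value of $X$, $\|f_X-f_0\|_\infty=O(W^{1/2-\beta})=o(1)$. Thus $f_X$ is eventually a density with the same $m$ and $\alpha$ as $f_0$, and $f_X=\{1+o(1)\}f_0$ uniformly. Because $T_\alpha$ preserves positivity, also $g_X=\{1+o(1)\}g_0$ uniformly.

We next show that $P(f_X\in\mathcal S)\to1$. The transform $\varphi_\nu^{\rm ft}(\xi)$ equals $(2h)^{-1/2}(\xi/\xi_\nu)^2$ times a sum of unimodular multiples of $w_j^{\rm ft}(\xi-\xi_\nu)$ and $w_j^{\rm ft}(\xi+\xi_\nu)$. Let $\Gamma$ be the Gram matrix of the $\varphi_\nu$ in the inner product of $|\cdot|_\beta$. The rapid decay of $w_j^{\rm ft}$ gives

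$$\Gamma_{\nu\nu}=\xi_\nu^{2\beta}\Big\{h^{-1}\int w_j^2+o(1)\Big\},\qquad\Gamma_{\nu\nu'}=O\{W^{2\beta}(1+|\xi_\nu-\xi_{\nu'}|)^{-2}\}.$$

In particular, $\|\Gamma\|_{\rm op}=O(W^{2\beta})$.

For each $j$, summation over $\nu$ is a Riemann approximation to $(h/\pi)\int_{\delta W}^Wd\xi$. The summands below are products of monotone functions of $\xi$, so the errors are of the order of the largest summand. By the first identity in (A.14),

$$E|f_X-f_0|_\beta^2=\sum_\nu s_\nu^2\Gamma_{\nu\nu}\le(1+\delta)^2q+o(1).$$

The variance of this quadratic form is $O(\max s_\nu^4\operatorname{tr}\Gamma^2)=O(W^{-1})$. The cross-term $\langle f_0,f_X-f_0\rangle_\beta$ has mean 0 and variance at most $\max s_\nu^2\|\Gamma\|_{\rm op}|f_0|_\beta^2=O(W^{-1})$. Chebyshev's inequality gives $P(|f_X|_\beta^2\le Q)\to1$.

*Step 5: Information and Bayes risk.* The difference $\varphi_\nu-w_jt_\nu$ is $O(W^{-1})$ and is supported in $I_j'$. By Lemma A.2(b),

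$$T_\alpha\varphi_\nu(y)=(2/h)^{1/2}w_j(y)|\tau_\alpha(y,\xi_\nu)|\cos\{\xi_\nu y+\gamma_\nu(y)\}+r_\nu(y).$$

The phase $\gamma_\nu$ has uniformly bounded derivative on $I$, because $|\partial_y\tau_\alpha/\tau_\alpha|\le1/(2y)$. The remainder vanishes for $y>\max I_0$, and is otherwise $O[W^{-1}\{1_{I_0}(y)+by\}]$. By (A.3) and $\sigma_\nu^2=O(W)$,

$$\int r_\nu^2/g_0=O(W^{-2})=o(\sigma_\nu^{-2}).$$

The squared cosine has average $\frac12+o(1)$ over $I_j'$. Hence the Fisher information for $X_\nu$ in one observation satisfies

$$\int(T_\alpha\varphi_\nu)^2/g_X\le\{(1+\delta)^2+o(1)\}\sigma_\nu^{-2}, \tag{A.17}$$

uniformly in $\nu$ and $X$.

Given an estimator $\check f$, let $\check X_\nu$ be $\int_{I_j}(\check f-f_0)t_\nu$, truncated to the smallest interval supporting $X_\nu$. By Bessel's inequality,

$$\|\check f-f_X\|^2\ge\sum_\nu(\check X_\nu-X_\nu)^2 .$$

The right side is always $O(\sum s_\nu^2)=O(\rho_n)$. Since $P(f_X\notin\mathcal S)\to0$, the maximal risk over $\mathcal S$ is at least $\sum_\nu E(\check X_\nu-X_\nu)^2-o(\rho_n)$, where the expectation includes the prior.

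The van Trees inequality (Gill and Levit 1995) applies to a regular scalar model with a smooth prior density vanishing at the ends of its support. It bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean sample information and the prior information. Apply it to $X_\nu$, conditionally on the other coordinates. By (A.17), for large $n$,

$$E(\check X_\nu-X_\nu)^2\ge\frac{1-C\delta}{n\sigma_\nu^{-2}+s_\nu^{-2}}=(1-C\delta)\,n^{-1}\sigma_\nu^2\{1-(\xi_\nu/W)^\beta\}.$$

Sum over $\nu$ and compare with the second identity in (A.14). The omitted regions, $x\notin\bigcup I_j$ and $\xi<\delta W$, contribute at most $C\delta W\Lambda(W)^2/n\le C\delta\rho_n$. The maximal risk is therefore at least

$$R_n(f_0,q)-C\delta\rho_n-o(\rho_n).$$

Letting $\delta\downarrow0$ proves (A.16) and the theorem. ∎

### Proof of Theorem 5

Here constants may depend on $\mu_1$ and $\mu_2$. By contracting and mollifying, choose a smooth density $f$ with compact support in $(0,x_2)$ and $|f|_\beta^2<Q$. Put

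$$h=n^{-1/(2\beta-1)},\qquad\delta=c_1h^{\beta-3/2},\qquad\mu=\mu_1,\qquad\mu'=\mu_1+\delta.$$

With $F(s)=f(s^{1/2})/(2s^{1/2})$, define

$$r(x)=2x\int_0^\infty\kappa_{(\mu',1)}(t)F(x^2+t)\,dt,\qquad x\ge0 .$$

The function $r(x)/x$ is nonnegative and smooth, and vanishes for $x\ge x_2$. Uniformly in small $\delta$, each of its derivatives is bounded, and it is bounded away from 0 near the origin.

Taking adjoints in (3) gives $(\mu'+A)(f/\mu'-r)=f$. Therefore

$$(\mu'+A)\{(\mu/\mu')f+\delta r\}=(\mu+A)f. \tag{A.18}$$

Let $0\le\zeta\le1$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Let $f_1$ be the density on $[0,x_2]$ proportional to

$$(\mu/\mu')f+\delta r\{1-\zeta(\cdot/h)\}.$$

The normalizing factor is $1+O(\delta)$. In a smooth dyadic decomposition of $r\{1-\zeta(\cdot/h)\}$, the piece at scale $2^jh$ has $|\cdot|_\beta$ at most $C(2^jh)^{3/2-\beta}$. These bounds sum to $O(h^{3/2-\beta})$. So $f_1\in\mathcal S$ for small $c_1$ and large $n$. Since $f$ vanishes on a fixed neighborhood of 0, we also have $\|f_1-f\|\ge c\delta$.

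Let $g$ and $g_1$ be the profile densities for $(\mu,f)$ and $(\mu',f_1)$. By (A.18), $g_1$ is proportional to $g-\Delta$, where

$$\Delta=\delta(\mu+m)^{-1}(\mu'+A)\{r\zeta(\cdot/h)\},\qquad|\Delta(y)|\le C\delta y\,1(y\le h).$$

Since $g(y)\ge cy$ near 0,

$$\int(g_1-g)^2/g\le C\int\Delta^2/g\le C\delta^2h^2=Cc_1^2/n.$$

For small $c_1$, the two sample distributions are within $1/2$ in total variation. Under one of them, any estimator has error at least $\|f_1-f\|/2$ with probability at least $1/4$. Its maximal risk is thus at least a positive multiple of $\delta^2=c_1^2n^{-(2\beta-3)/(2\beta-1)}$. ∎
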